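\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\operatorname{E}}
\newcommand{\pr}{\operatorname{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Polynomial-time estimation of blocking in hierarchical loss systems with equal exponential service rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider loss systems with overflow routing, Poisson arrivals, and exponential service times. When the server groups form a tree and the service rates are equal, we give a randomized algorithm that estimates the overall blocking probability within relative error $\eps$. Its running time is polynomial in the number of servers, the length of the input, and $1/\eps$, whatever the number of layers and however rare the losses. For two-layer systems with unequal service rates, we estimate the blocking probability of each class within relative error $\eps$, in time that is also polynomial in the largest ratio of service rates. Without the tree structure, approximating the overall blocking probability is NP-hard, even for equal service rates. The main step is a coupling, based on repacking customers, that compares two overflow streams at a cost independent of the number of layers downstream.
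\end{abstract}

\section{Introduction}
\label{sec:intro}

An overflow network consists of groups of servers without waiting room. A customer tries the groups in an order determined by its class, takes the first vacant server, and is lost if there is none. The network is \emph{hierarchical} if all traffic rejected by a group is offered to the same next group, so that the groups form a tree. Examples include trunk networks with high-usage and final routes, cellular networks with nested cells, and call centers where specialists are backed up by increasingly versatile agents. The two-layer system of Jonckheere and Leskel\"a~\cite{JL}, with dedicated groups overflowing to one shared group, is the case where the tree is a star.

The basic problem for such networks is to compute the blocking probability. In general there is no product form, and the number of states is exponential in the number of groups. The equivalent random method~\cite{W}, the Hayward--Fredericks method~\cite{F}, and hyperexponential decomposition~\cite{FKP} describe each overflow stream by a few parameters, and have no general error guarantee; see~\cite{WC} for a survey that also covers nonhierarchical networks. Comparison methods~\cite{HR,JL,DS} give rigorous bounds, but with a gap that the user cannot reduce. The bounds of~\cite{JL} can be off by a factor exponential in the number of classes (Example~\ref{exa:gap}). Plain simulation needs on average $1/b$ arrivals per loss, where the blocking probability $b$ may be exponentially small. Provably efficient rare-event simulation is available for a single group in the many-server limit~\cite{BGL}. The hardness results of Louth, Mitzenmacher, and Kelly~\cite{LMK} concern networks in which a call holds several resources at once, and do not decide whether overflow networks are tractable.

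We prove three results, all for Poisson arrivals and exponential service times. First, for equal service rates, the overall blocking probability of an arbitrary hierarchical network has a fully polynomial randomized approximation scheme, with the numbers of servers counted in unary (Theorem~\ref{the:tree}). The degree of the polynomial does not depend on the number of layers. Second, in the two-layer system with unequal service rates, every per-class blocking probability can be estimated to any relative accuracy, in time that is also polynomial in the largest ratio of service rates (Theorem~\ref{the:two}). Third, if the traffic rejected by a group may be split between different groups, approximation is NP-hard (Theorem~\ref{the:hard}). To our knowledge, no approximation scheme was previously known even for two layers with equal rates and an unbounded number of classes.

Like the equivalent random method, the algorithm for trees works from the leaves to the root and judges an overflow stream by the load it would put on infinitely many servers. Instead of fitting two moments of that load, it represents the stream by a weighted sample of trajectories that covers every level of the load at every time. The difficulty is that errors might be amplified by each later layer. We rule this out by a coupling in which customers are moved between layers (Theorem~\ref{the:comparison}). It was suggested by the comparison with maximum packing in~\cite{JL}; here, however, the moves leave the law of the occupancy process unchanged.

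The sampling tools are borrowed. Reusing samples along a tree, with an exchange property to control the variance, comes from approximate counting for automata and grammars (Arenas, Croquevielle, Jayaram, and Riveros~\cite{ACJR}; Meel and de Colnet~\cite{MC}; see also~\cite{U}), and was applied to network reliability by Feng and Guo~\cite{FG}. Our algorithm has the form of divide-and-conquer sequential Monte Carlo~\cite{L}. Its weights are those of multiple importance sampling~\cite{VG}, and Theorem~\ref{the:comparison} is a sensitivity bound in the sense of Langberg and Schulman~\cite{LS}. For two layers we condition on a slightly larger event of known probability, in the manner of~\cite{KLM}.

Section~\ref{sec:model} defines the model, and Section~\ref{sec:prelim} reduces it to finitely many time slots. The coupling is in Section~\ref{sec:comparison}, and the three results are proved in Section~\ref{sec:steady}. Section~\ref{sec:conclusion} lists the cases left open.

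\section{Model description}
\label{sec:model}

\subsection{Overflow networks}

There are $K$ customer classes and finitely many groups, with $s\ge1$ servers in total. A group may have no servers. Class-$k$ customers arrive in a Poisson process of rate $\lambda_k>0$ and have exponential service times of rate $\mu_k>0$, all independent. Class $k$ has a \emph{route}, which is a sequence of distinct groups. An arriving customer takes the lowest-numbered vacant server in the first group on its route that is not full, and keeps it until its service ends. If all groups on the route are full, we say that the route is full, and the customer is lost. We scale time so that $\min_k\mu_k=1$, and write $r_\mu=\max_k\mu_k$ and $\Lambda=\sum_k\lambda_k$.

The network is \emph{hierarchical} if the groups are the nodes of a rooted tree and each route is the path from some node to the root. In the \emph{two-layer system}, route $k$ consists of a dedicated group of $m_k$ servers followed by a shared group of $n$ servers.

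The empty state can be reached from every state, so the stationary distribution is unique. Let $b_k$ be the stationary probability that route $k$ is full. Since arrivals are Poisson, this is the class-$k$ blocking probability, and the overall blocking probability is $b=\sum_k\lambda_kb_k/\Lambda$.

The rates are rational. The \emph{size} $I$ of a network is $s$ plus the number of bits needed to write down the groups, routes, and rates. Randomized algorithms use fair bits, and running time means the expected number of bit operations. The accuracy $\eps$ is the reciprocal of an integer. In proofs we take it smaller than a suitable absolute constant and obtain errors $O(\eps)$ with absolute constants, which suffices after rescaling $\eps$.

\subsection{Slotted model}

The network can be driven by independent Poisson processes of \emph{events}. There is an arrival event of rate $\lambda_k$ for each class $k$. For each server and each class $k$ there is a completion event of rate $\mu_k$, which frees the server if it holds a class-$k$ customer. Denote the rate of event $e$ by $r_e$, and let $R=\sum_er_e=\Lambda+s\sum_k\mu_k$. Route $k$ is full whenever the last $s$ events were class-$k$ arrivals. Hence
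\begin{equation}
\label{eq:beta}
b_k\ge\beta:=\big(\min_l\lambda_l/R\big)^s\quad\text{for all }k.
\end{equation}

Given positive integers $T$ and $L$, let $\delta=T/L$. In the \emph{slotted model}, each event $e$ occurs in each slot independently with probability $\delta r_e$. The events of a slot are executed in a fixed order: first completions, then arrivals by class index. Equivalently, each class-$k$ customer present leaves with probability $\delta\mu_k$ at the start of a slot, and then a new one arrives with probability $\delta\lambda_k$. States are observed at the ends of slots.

\section{Preliminary results}
\label{sec:prelim}

Let $b_k(t)$ be the probability that route $k$ is full at time $t$ in the continuous-time model.

\begin{lemma}
\label{lem:mix}
\begin{enumerate}[(i)]
\item If all service rates are equal and the network starts empty, then $0\le b_k-b_k(t)\le se^{-t}$.
\item In the two-layer system, $|b_k-b_k(t)|\le2^{-\lfloor t/(8sR)\rfloor}$ for all service rates and initial states.
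\end{enumerate}
\end{lemma}

\begin{proof}
(i) Run an empty copy and a stationary copy with the same arrivals and one common completion clock of rate one per server. Suppose that every server busy in the first copy is busy in the second, and call a server a discrepancy if it is busy only in the second. A customer lost in the first copy is lost in the second. A customer who takes server $i$ in the first copy either takes $i$ in the second, or finds $i$ busy there. In the latter case one discrepancy disappears and at most one is created. Thus the inclusion is preserved, and arrivals do not increase the number of discrepancies. Completions remove each discrepancy at rate one, so their mean number at time $t$ is at most $se^{-t}$.

(ii) Apply this coupling to each dedicated group, placing two arbitrary initial states between the empty and the full one. The first layers agree after a mean time of at most $\sum_km_k$. From then on both shared groups receive the same customers. Pair their servers so that as many pairs as possible \emph{agree}, meaning that both are vacant or both hold the same class. Customers in an agreeing pair leave together, and the others leave independently. If both copies have a vacancy, an arrival fills a vacant pair. If only one does, the arrival enters a pair that already disagrees. So the number of disagreeing pairs never increases.

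Uniformize the coupled process at rate $2R$. A disagreeing pair holds at most two customers. Hence the number of such pairs, if positive, decreases within two steps with probability at least $(2R)^{-2}$, and each decrease takes mean time at most $4R$. The mean coupling time is therefore at most $\sum_km_k+4nR\le4sR$, from any pair of states. Markov's inequality, applied to successive intervals of length $8sR$, gives the claim.
\end{proof}

Let $\omega$ be the sequence of events in $[0,T]$ in continuous time, and $\tilde\omega$ the sequence of events in slots $1,\dots,L$. Write $|w|$ for the length of a sequence $w$.

\begin{lemma}
\label{lem:slot}
Let $\eps,\gamma\in(0,1)$, $h_0=\lceil5RT+\log_2(1/\gamma)\rceil$, and $L\ge3h_0^2/\eps$. If $0\le F(w)\le|w|+1$ for all $w$, then
\[
e^{-\eps}(\E F(\omega)-\gamma)\le\E F(\tilde\omega)\le e^{\eps}\E F(\omega)+\gamma.
\]
\end{lemma}

\begin{proof}
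Let $|w|=h\le h_0$. The number $c(w)$ of ways to realize $w$ in $L$ slots lies between $\binom Lh$ and $\binom{L+h-1}h$, and
\[
\frac{\pr(\tilde\omega=w)}{\pr(\omega=w)}
=\frac{c(w)\,h!}{L^h}\;\cdot\;e^{RT}\prod_e(1-\delta r_e)^L\;\cdot\;\prod_{i=1}^h\frac1{1-\delta r_{w_i}}.
\]
The logarithms of the three factors lie in $[-2h^2/L,h^2/L]$, $[-(RT)^2/L,0]$, and $[0,2hRT/L]$. The ratio therefore lies in $[e^{-\eps},e^\eps]$. If $|w|>h_0$, then $F(w)\le2^{-h_0}4^{|w|}$. In both models the mean of $4^{|w|}$ is at most $e^{3RT}$, so these sequences contribute at most $\gamma$.
\end{proof}

\section{Stochastic comparison of overflow streams}
\label{sec:comparison}

In this section the model is slotted and all service rates equal one. We identify a customer with its class and arrival slot, and call a set $A\subset\{1,\dots,K\}\times\{1,\dots,L\}$ a \emph{trace}. Let $f_{t,j}(A)$ be the probability that at least $j$ customers of $A$ are present at slot $t$, when $A$ is offered to infinitely many servers. Here $0\le t\le L$ and $0\le j\le KL$, so there are $D=(L+1)(KL+1)$ such functions. For a nonzero finite measure $\nu$ on traces, write $\nu(g)=\int g\,d\nu$, and define
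\begin{equation}
\label{eq:psi}
\psi_\nu(A)=\sum_{(t,j):\,\nu(f_{t,j})>0}\frac{f_{t,j}(A)}{\nu(f_{t,j})}.
\end{equation}
This function is positive because $f_{0,0}=1$, and $\nu(\psi_\nu)\le D$.

Consider groups $1,\dots,d$ in series, with $n_1,\dots,n_d$ servers. Fix disjoint traces $C_1,\dots,C_d$, where the customers of $C_i$ have the route $(i,\dots,d)$. A further trace $A$, disjoint from these, has the route $(1,\dots,d)$. Let $\phi(A)$ be the mean total number of lost customers.

\begin{theorem}
\label{the:comparison}
Let $\nu$ be a nonzero finite measure on traces disjoint from $C_1,\dots,C_d$. Then for every $A$ in the support of $\nu$,
\[
\phi(A)\le\psi_\nu(A)\,\nu(\phi).
\]
\end{theorem}

The function $\psi_\nu$ does not involve $d$, the group sizes, or the traces $C_i$. It thus bounds the relative importance of a trace for every possible continuation of the hierarchy.

For the proof, let lost customers be served in an infinite group $d+1$, and continue the process without arrivals after slot $L$. Let $Y_0(r)$ and $C_i(r)$ be the sets of customers of $A$ and $C_i$ present at slot $r$. For $1\le i\le d$, let $Y_i(r)$ be the set of customers of $A\cup C_1\cup\dots\cup C_i$ who are in groups $i+1,\dots,d+1$. The set
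\[
S_i(r)=Y_{i-1}(r)\cup C_i(r)
\]
consists of $Y_i(r)$ and the customers in group $i$. Hence
\begin{equation}
\label{eq:count}
|Y_i(r)|\ge|S_i(r)|-n_i,\quad\text{with equality if group $i$ is full.}
\end{equation}
For a slot $u\ge1$, put $\tau_{d+1}(u)=u$. For $i=d,\dots,1$, let $\tau_i(u)$ be the last slot up to and including $\tau_{i+1}(u)$ in which a customer overflows from group $i$, or $0$ if there is none.

The next lemma shows that, for the losses visible at slot $u$, the trace $A$ can be replaced by any trace that has at least as many customers present at slot $\tau_1(u)$. Primes refer to the system with $A'$ in place of $A$.

\begin{lemma}
\label{lem:coupling}
For all $A,A',t,j,u$ such that the conditions below have positive probability,
\[
\E\big[\,|Y_d(u)|\,1(\tau_1(u)=t)\ \big|\ |Y_0(t)|=j\,\big]
\le\E\big[\,|Y'_d(u)|\ \big|\ |Y'_0(t)|\ge j\,\big].
\]
\end{lemma}

\begin{proof}
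We may assume $u\ge t$. Treat the customers of $A$ and $A'$ as distinct, and run the two systems under their respective conditions. These concern only the departures of $A$ and $A'$ up to slot $t$. Give each customer of $C_1\cup\dots\cup C_d$ the same departure slot in both systems. At slot $t$, identify the $j$ customers of $Y_0(t)$ with $j$ customers of $Y'_0(t)$, and let identified customers leave together. All other departures are independent.

\emph{Marking the first system.} For $r\ge t$, let $M_0(r)$ be the set of members of $Y_0(t)$ still present. For $i\ge1$, put $M_i(t-1)=\emptyset$. We say that $i$ is \emph{reset} at slot $r\ge t$ if group $i$ is full and $M_{i-1}(r)=Y_{i-1}(r)$. In that case let $M_i(r)=Y_i(r)$. Otherwise let $M_i(r)$ consist of the members of $M_i(r-1)$ still present.

Customers in the first system never move. Hence $M_i(r)\subset Y_i(r)$, and a member of $M_i$ stays in $M_i$ until it leaves. By induction on $r$,
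\begin{equation}
\label{eq:nested}
M_i(r)\subset M_{i-1}(r)\cup C_i(r).
\end{equation}
Indeed, at a reset this is the inclusion $Y_i(r)\subset S_i(r)$, and otherwise it is inherited from the previous slot.

Suppose that $\tau_1(u)=t$, and write $\tau_i=\tau_i(u)$. We claim that $M_i(\tau_{i+1})=Y_i(\tau_{i+1})$ for $0\le i\le d$. For $i=0$ this holds by definition. Assume it for $i-1$. If $\tau_i>0$, then group $i$ is full at slot $\tau_i$, so $i$ is reset. If $\tau_i=0$, then $Y_i(\tau_i)$ is empty. In both cases $M_i(\tau_i)=Y_i(\tau_i)$. No customer joins $Y_i$ in the slots $\tau_i+1,\dots,\tau_{i+1}$, which proves the claim. In particular,
\begin{equation}
\label{eq:witness}
|Y_d(u)|\,1(\tau_1(u)=t)\le|M_d(u)|.
\end{equation}

\emph{Repacking the second system.} At the end of each slot $r\ge t$ we rearrange its customers so that
\begin{equation}
\label{eq:invariant}
M_i(r)\subset Y'_i(r),\qquad 0\le i\le d.
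\end{equation}
An \emph{exchange at $i$} swaps the positions of a member of $M_i(r)$ who is in group $i$ and a customer $z\in Y'_i(r)\setminus M_i(r)$. Both remain on their routes, so \eqref{eq:count} remains valid for the second system. The sets $Y'_h(r)$ with $h<i$ do not change. A set $Y'_h(r)$ with $h\ge i$ can lose only $z$. Moreover, $z\notin M_h(r)$ by \eqref{eq:nested}, because $z$ belongs to none of $M_i(r),C_{i+1},\dots,C_d$. Thus no exchange removes a member of $M_h(r)$ from $Y'_h(r)$, for any $h$.

The case $i=0$ of \eqref{eq:invariant} holds by the identification. Treat $i=1,\dots,d$ in turn. If $i$ is not reset, then $M_i(r)\subset M_i(r-1)$, so its members are already in $Y'_i(r)$. If $i$ is reset, then
\[
M_i(r)\subset S_i(r)=M_{i-1}(r)\cup C_i(r)\subset S'_i(r),
\]
and \eqref{eq:count} gives
\[
|Y'_i(r)|\ge|S'_i(r)|-n_i\ge|S_i(r)|-n_i=|M_i(r)|.
\]
So the customers of $M_i(r)\setminus Y'_i(r)$ are all in group $i$ of the second system, and there are at least as many customers in $Y'_i(r)\setminus M_i(r)$. Exchanges at $i$ now establish \eqref{eq:invariant}.

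The exchanges depend only on the past and preserve the number of customers in each group. Given the past, each customer present leaves in the next slot independently with the same probability $\delta$. The occupancy numbers of the second system therefore have the same law as without exchanges. Since $|Y'_d(u)|$ is the occupancy of group $d+1$, the lemma follows from \eqref{eq:witness} and \eqref{eq:invariant}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:comparison}]
A lost customer is present in group $d+1$ for $1/\delta$ slots on average. Hence $\phi(A)=\delta\sum_{u\ge1}\E|Y_d(u)|=\sum_{t,j}\phi_{t,j}(A)$, where
\[
\phi_{t,j}(A)=\delta\sum_{u\ge1}\E\big[\,|Y_d(u)|\,1(\tau_1(u)=t,\ |Y_0(t)|=j)\,\big].
\]
We have $\pr(|Y_0(t)|=j)\le f_{t,j}(A)$ and $\pr(|Y'_0(t)|\ge j)=f_{t,j}(A')$. Summing the inequality of Lemma~\ref{lem:coupling} over $u$ thus gives
\[
\phi_{t,j}(A)\,f_{t,j}(A')\le f_{t,j}(A)\,\phi(A').
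\]
This also holds, trivially, when one of the two conditions has probability zero. Integrating over $A'$ yields $\phi_{t,j}(A)\,\nu(f_{t,j})\le f_{t,j}(A)\,\nu(\phi)$. If $\nu(f_{t,j})=0$ and $A$ is in the support of $\nu$, then $f_{t,j}(A)=0$, and so $\phi_{t,j}(A)=0$. Summing over the remaining $(t,j)$ completes the proof.
\end{proof}

\section{Estimates of the steady-state performance}
\label{sec:steady}

\subsection{Overall performance of hierarchical networks}

\begin{theorem}
\label{the:tree}
There is a randomized algorithm that, given $\eps$ and a hierarchical network of size $I$ with equal service rates, runs in time polynomial in $I$ and $1/\eps$, and returns numbers $\hat b_1,\dots,\hat b_K$ such that with probability at least $3/4$,
\[
\sum_k\lambda_k|\hat b_k-b_k|\le\eps\sum_k\lambda_kb_k.
\]
On this event, $\hat b=\sum_k\lambda_k\hat b_k/\Lambda$ satisfies $|\hat b-b|\le\eps b$.
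\end{theorem}

The median of $O(\log(1/p))$ independent values of $\hat b$ has failure probability at most $p$. The following example shows what is gained already for two layers.

\begin{example}
\label{exa:gap}
Take $\lambda_k=\mu_k=m_k=1$ and $n=\lfloor\alpha K\rfloor$, and let $K\to\infty$. The total overflow rate from the first layer is $K/2$.

If $1/e<\alpha<1/2$, then $b\ge1/2-\alpha$. The lower bound of~\cite{JL} is the blocking probability under maximum packing. It is at most $\pr(G=n)/\pr(G\le n)$, where $G=\sum_k(G_k-1)^+$ and the $G_k$ are independent Poisson variables of mean one. Since $\E G=K/e$, this bound is exponentially small.

If $1/2<\alpha<1$, consider an infinite shared group. Its occupancy is a sum of $K$ independent identically distributed variables of mean $1/2$, each dominated by $G_1$. So $b$ is exponentially small. The upper bound of~\cite{JL} divides the shared servers among the classes. At least $(1-\alpha)K$ classes receive none, so this bound is at least $(1-\alpha)/2$.
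\end{example}

The algorithm repeatedly replaces a measure $\nu$ on traces by a random measure $\hat\nu$ with few atoms. Fix an integer $N$. For each $(t,j)$ with $\nu(f_{t,j})>0$, draw $N$ traces from the distribution $f_{t,j}\,d\nu/\nu(f_{t,j})$. Give each drawn trace $A$ the weight $1/(N\psi_\nu(A))$, rounded at random to a neighboring integer power of two so that its mean is unchanged. All draws and roundings are independent. Let $\hat\nu$ be the sum of these at most $ND$ weighted atoms. The rounding serves only to keep the numbers short.

\begin{lemma}
\label{lem:sample}
For every $g\ge0$, we have $\E\hat\nu(g)=\nu(g)$ and $\Var\hat\nu(g)\le\frac2N\,\nu(g^2/\psi_\nu)$.
\end{lemma}

\begin{proof}
By \eqref{eq:psi}, the mean is $\sum_{t,j}\nu(f_{t,j}\,g/\psi_\nu)/\nu(f_{t,j})=\nu(g)$. Rounding at most doubles a weight and preserves its mean, so it at most doubles its second moment. The variance is at most the sum of the second moments of the independent terms, and hence at most
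\[
\frac2N\sum_{t,j}\frac{\nu(f_{t,j}\,g^2/\psi_\nu^2)}{\nu(f_{t,j})}=\frac2N\,\nu(g^2/\psi_\nu).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:tree}]
The throughput $\sum_k\lambda_k(1-b_k)$ is at most $s$. If $\Lambda\ge2s/\eps$, we may therefore return $\hat b_k=1$ for all $k$. Otherwise $R$ and $\log(1/\beta)$ are polynomial in $I$ and $1/\eps$.

\emph{Reduction to the slotted model.} Let $F_k(w)$ be the number of class-$k$ losses when the event sequence $w$ is applied to the empty network. By Lemma~\ref{lem:mix}(i) and \eqref{eq:beta},
\[
0\le T\lambda_kb_k-\E F_k(\omega)\le\lambda_k\int_0^\infty\min(b_k,se^{-t})\,dt\le\lambda_kb_k\big(1+\log(s/\beta)\big).
\]
Choose $T\ge(1+\log(s/\beta))/\eps$, and choose $L$ as in Lemma~\ref{lem:slot} with $\gamma=\eps\beta\min(1,\lambda_1,\dots,\lambda_K)$. Both can be taken polynomial. Then
\begin{equation}
\label{eq:z}
z_k:=\E F_k(\tilde\omega)=T\lambda_kb_k(1+O(\eps)).
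\end{equation}
It remains to estimate the vector $z$.

\emph{The algorithm.} Delete groups that lie on no route, and add groups without servers, so that each class enters at a leaf of its own, the leaves have no servers, and each node has at most two children. The resulting node set $V$ has polynomial size. Let $N=16K|V|/\eps^2$, and process the nodes with children before parents.

If $v$ is a leaf, let $\nu_v$ be the law of the arrival trace of its class. For any other node, let $P_v(B,\cdot)$ be the law of the trace that overflows from the initially empty group $v$ when the trace $B$ is offered to it. If the children of $v$ are $c$ and $c'$, let
\[
\nu_v=\iint P_v(A\cup A',\cdot)\,\hat\nu_c(dA)\,\hat\nu_{c'}(dA').
\]
A missing child contributes a unit mass at the empty trace. Unless $v$ is the root, generate $\hat\nu_v$ from $\nu_v$ as described above. At the root, let $\hat z_k$ be the integral of the number of class-$k$ customers in a trace with respect to $\nu_v$. Return $\hat b_k=\hat z_k/(T\lambda_k)$.

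\emph{Accuracy.} After $i$ nodes have been processed, $0\le i<|V|$, call a processed node active if its parent is unprocessed. Given one overflow trace for each active node, consider the mean number of class-$k$ losses in the network of unprocessed nodes fed with these traces. Let $Z_k^{(i)}$ be its integral with respect to the product of the measures $\hat\nu_c$ of the active nodes. Then $Z^{(0)}=z$ and $Z^{(|V|-1)}=\hat z$.

Let $v$ be the $i$th node processed. Different groups use independent completion events, and no group affects its descendants. Integrating first over the subtree of $v$ therefore gives
\[
Z_k^{(i-1)}=\nu_v(\Phi_k),\qquad Z_k^{(i)}=\hat\nu_v(\Phi_k),
\]
with the following functions $\Phi_k$. The ancestors of $v$ form groups $1,\dots,d$ in series, and their other children offer them traces $C_1,\dots,C_d$. The value $\Phi_k(A)$ is the mean number of class-$k$ losses in this series, integrated over $(C_1,\dots,C_d)$ with respect to a finite measure. That measure is determined by the first $i-1$ steps and does not depend on $A$.

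Thus $\Phi=\sum_k\Phi_k$ is a nonnegative combination of functions $\phi$ from Section~\ref{sec:comparison}. Theorem~\ref{the:comparison} gives $\Phi\le\psi_{\nu_v}\,\nu_v(\Phi)$ on the support of $\nu_v$, whatever the outcome of the earlier sampling. Consequently,
\[
\sum_k\nu_v(\Phi_k^2/\psi_{\nu_v})\le\nu_v(\Phi^2/\psi_{\nu_v})\le\nu_v(\Phi)^2=\|Z^{(i-1)}\|_1^2.
\]
By Lemma~\ref{lem:sample}, the sequence $Z^{(i)}$ is a martingale with
\[
\E\|Z^{(i)}\|_1^2\le\Big(1+\frac2N\Big)\E\|Z^{(i-1)}\|_1^2,
\qquad
\E\|Z^{(i)}-Z^{(i-1)}\|_2^2\le\frac2N\E\|Z^{(i-1)}\|_1^2.
\]
Its increments are orthogonal, so
\[
\E\|\hat z-z\|_1^2\le K\E\|\hat z-z\|_2^2
\le K\Big(\big(1+\tfrac2N\big)^{|V|}-1\Big)\|z\|_1^2\le\frac{\eps^2}4\|z\|_1^2.
\]
Markov's inequality and \eqref{eq:z} give the required accuracy.

\emph{Running time.} The measure $\nu_v$ is never listed. Given an offered trace, record in each slot $t$ the occupancy $x_t$ of group $v$, the number $o_t$ of customers overflowing in that slot, and the number $y_t$ of overflowed customers who would still be present at infinitely many servers. This is a time-inhomogeneous Markov chain with polynomially many states. Its transition probabilities have a common denominator of polynomial length. Since arrivals within a slot are ordered by class, the sequence $(o_t)$ determines the overflow trace $A$, and $\pr(y_t\ge j\mid A)=f_{t,j}(A)$.

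Forward recursion, applied to each of the at most $(ND)^2$ pairs of atoms, thus computes $\nu_v(f_{t,j})$ exactly, and at the root it computes $\hat z$. To sample from $f_{t,j}\,d\nu_v/\nu_v(f_{t,j})$, choose a pair with probability proportional to its weight times $\pr(y_t\ge j)$. Then draw the state at slot $t$ conditionally on $y_t\ge j$, and complete the path backward and forward. Leaves are handled in the same way, with Bernoulli arrivals in place of a given trace. Each value $f_{t,j}(A)$ is a tail probability of a sum of independent Bernoulli variables, and is computed by convolution.

Finally, let $e_v$ be the largest absolute exponent of two among the weights drawn at $v$. For a fixed polynomial $P$, the total mass of $\nu_v$ is at most $2^{e_c+e_{c'}+P}$, and each point of its support has mass at least $2^{-e_c-e_{c'}-P}$. Here absent children contribute zero. Since $1/\nu_v(1)\le\psi_{\nu_v}(A)\le D/\nu_v(\{A\})$, we get $e_v\le e_c+e_{c'}+P'$ for another fixed polynomial $P'$. Summing over the tree gives $e_v\le|V|P'$. All numbers therefore have polynomial length.
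\end{proof}

\subsection{Per-class performance of two-layer systems}

Theorem~\ref{the:tree} does not give relative accuracy for a class that contributes a negligible share of the losses, and the exchanges in Lemma~\ref{lem:coupling} require equal service rates. For two layers both restrictions can be removed.

\begin{theorem}
\label{the:two}
There is a randomized algorithm that, given $\eps$, a two-layer system of size $I$, and a class $k$, runs in time polynomial in $I$, $r_\mu$, and $1/\eps$, and returns $\hat b_k$ such that $|\hat b_k-b_k|\le\eps b_k$ with probability at least $3/4$.
\end{theorem}

We work in the slotted model, and let lost customers stay as \emph{ghosts} for their service times. Let $x_l(t)$ be the occupancy of dedicated group $l$. Let $y_l(t)$ be the number of class-$l$ customers who are in the shared group or are ghosts. The processes $(x_l,y_l)$ are independent Markov chains. Put
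\[
U(t)=x_k(t)+y_k(t)-m_k,\qquad U'(t)=\sum_{l\ne k}y_l(t).
\]
The event $B_t$ that route $k$ is full at slot $t$ is contained in
\[
\bar B_t=\{U(t)\ge0,\ U(t)+U'(t)\ge n\}.
\]
We show that $\bar B_t$ is not much more likely than $B_t$. Write $\rho=\sum_l\lambda_l/\mu_l$.

\begin{lemma}
\label{lem:record}
Consider the stationary slotted model, indexed by $t\in\mathbb Z$, and let $0<\eta\le\pr(B_0)$. Let $W,J$ be positive integers and $H=2WJ+1$. If $2\rho e^{-\delta W}\le\eta$ and $He^\rho2^{-J}\le\eta$, then
\[
\pr(\bar B_0)\le2(n+1)(H^2+1)\pr(B_0).
\]
\end{lemma}

\begin{proof}
Call $t$ a \emph{record} of $U$ if $U(t)\ge U(r)$ for all $t-2W\le r\le t$. For $j\ge0$, let $a_j$ be the probability that $0$ is a record of $U$ and $U(0)\ge j$. Define $a'_j$ in the same way for $U'$.

Suppose that $U(0)\ge j$. From a slot that is not a record we can move back at most $2W$ slots to a strictly larger value. Repeating this at most $J$ times, we find in $[-2WJ,0]$ either a record with value at least $j$, or a value at least $J$. The total number of customers present, including ghosts, is a sum of independent Bernoulli variables with mean $\rho$. It is therefore at least $J$ with probability at most $e^\rho2^{-J}$. Stationarity and a union bound give
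\begin{equation}
\label{eq:record}
\pr(U(0)\ge j)\le Ha_j+\eta,\qquad\text{and likewise}\qquad\pr(U'(0)\ge j)\le Ha'_j+\eta.
\end{equation}

Now fix $0\le j\le n$. Suppose that $0$ is a record of both processes, with $U(0)\ge j$ and $U'(0)\ge n-j$. Suppose also that, for $u=0$ and $u=-W$, every customer present at slot $u$ arrived after slot $u-W$. This last condition fails with probability at most $2\rho(1-\delta)^W\le\eta$. It implies that every customer present during $[-W,0]$ arrived after slot $-2W$. We claim that $B_0$ occurs.

Let $r\in[-W,0]$. If $y_k(r)>0$, let $r'$ be the last arrival slot among the customers counted by $y_k(r)$. Dedicated group $k$ was full at $r'$, so $y_k(r)\le y_k(r')=U(r')\le U(0)$. The bound $y_k(r)\le U(0)$ also holds if $y_k(r)=0$. Taking $r=0$ shows that $x_k(0)=m_k$ and $y_k(0)=U(0)$. Hence $S=y_k+U'$ satisfies $S(0)\ge n$ and $S(r)\le S(0)$ on $[-W,0]$.

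Let $g$ be the number of ghosts at slot $0$, so that the shared group holds $S(0)-g$ customers. If $g=0$, it is full. Otherwise let $r$ be the last arrival slot of these ghosts. The shared group was full at $r$, so $n+g\le S(r)\le S(0)$, and again it is full at slot $0$. This proves the claim.

By independence, $a_ja'_{n-j}\le\pr(B_0)+\eta$. Since probabilities are at most one, \eqref{eq:record} gives
\[
\pr(U(0)\ge j)\pr(U'(0)\ge n-j)\le H^2a_ja'_{n-j}+2\eta\le2(H^2+1)\pr(B_0).
\]
The sum of the left side over $0\le j\le n$ is at least $\pr(\bar B_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:two}]
Let $R_0=s\sum_l\mu_l$, and suppose first that $\lambda_l\ge sR_0/\eps$ for some $l$. In continuous time, consider the class-$l$ arrivals and the completion events on route $l$. With probability at least $1-\eps$, the last $s$ of these are arrivals, and then route $l$ is full. For $k\ne l$, this event is independent of dedicated group $k$. Hence, for every $k$, the probability $b_k$ lies between $1-\eps$ times and one times the probability that dedicated group $k$ is full. We return the latter, which is given by Erlang's formula.

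In the remaining case, $R$, $\rho$, and $\log(1/\beta)$ are polynomial in $I$, $r_\mu$, and $1/\eps$. Choose a polynomial $T$ such that the bound in Lemma~\ref{lem:mix}(ii) is at most $\eps\beta$. Choose $L$ as in Lemma~\ref{lem:slot} with $\gamma=\eps\beta$. The two lemmas show that the slotted model satisfies
\begin{equation}
\label{eq:anystart}
\pr_x(B_L)=b_k(1+O(\eps))\quad\text{for every initial state }x.
\end{equation}
Averaging over $x$ gives the same estimate for the stationary slotted model. Lemma~\ref{lem:record} therefore applies with $\eta=\beta/2$ and polynomial $W$ and $J$. Let $C=2(n+1)(H^2+1)$.

Write $\pr_0$ for the law of the slotted model started empty. Couple its dedicated groups with stationary ones as in Lemma~\ref{lem:mix}. Every customer who overflows in the first copy also overflows in the stationary copy, and we give it the same service time in both. Then all $x_l$ and $y_l$ are no larger in the first copy. Since $\bar B_L$ is increasing in these variables, Lemma~\ref{lem:record} and \eqref{eq:anystart} give
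\[
\pr_0(\bar B_L)\le\pr(\bar B_0)\le C\pr(B_0)\le2C\pr_0(B_L).
\]

Compute the law of each $(x_l(L),y_l(L))$ by forward recursion, and $\pr_0(\bar B_L)$ by convolution. The convolution tables allow us to draw these final states conditionally on $\bar B_L$. For each class, draw its path backward, including the numbers of overflows and of departures of overflowed customers in each slot. Given these numbers, the departing customers form a uniformly chosen subset of the overflowed customers of that class who are present. Drawing these subsets determines the evolution of the shared group, and hence whether $B_L$ occurs.

Repeat this $8C/\eps^2$ times, and return $\pr_0(\bar B_L)$ times the observed frequency of $B_L$. The result has mean $\pr_0(B_L)$ and relative variance at most $\eps^2/4$. Chebyshev's inequality and \eqref{eq:anystart} complete the proof.
\end{proof}

\subsection{Nonhierarchical networks}

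The tree structure in Theorem~\ref{the:tree} cannot be weakened to the absence of mutual overflow. Call a network \emph{acyclic} if all routes respect a common linear order of the groups.

\begin{theorem}
\label{the:hard}
For every fixed $\kappa\in(0,1)$, it is NP-hard to approximate $b$ within a factor $2^{I^{1-\kappa}}$ for acyclic overflow networks with equal service rates. In particular, Theorem~\ref{the:tree} does not extend to these networks unless $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\begin{proof}
Let sets $S_1,\dots,S_m$ have union $\{1,\dots,d\}$, and let $c$ be the least number of them that cover it. Computing $c$ is NP-hard~\cite{Karp}. Put $w=m+d+1$. The network has $m$ \emph{gates} and $d$ \emph{element groups}, each with one server, and a \emph{reserve} with $2w$ servers. For every pair $(g,i)$ with $i\in S_g$ there is a class with arrival rate $\eta$ and route (gate $g$, element $i$, reserve). One further class, called $0$, has arrival rate $\eta^w$ and route (element $1,\dots,$ element $d$). All service rates are one, and $\eta\le1/(16K)$. The network is acyclic.

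Give class-$0$ arrivals weight $w$ and other arrivals weight one. Starting from the empty state, filling the reserve requires total weight at least $2w$. Filling all element groups requires total weight at least $c+d$. This is clear if class $0$ is used. Otherwise, the $d$ customers in the element groups found their gates occupied. These gates correspond to a cover, and so they admitted at least $c$ other customers. Conversely, a suitable sequence of $c+d$ arrivals of weight one fills all element groups.

Let $\pi$ be the stationary distribution. We claim that if reaching a set $B$ of nonempty states requires weight at least $W$, then
\begin{equation}
\label{eq:weight}
\pi(B)\le(8K\eta)^W.
\end{equation}
Consider a regeneration cycle that starts empty, and count arrivals, lost or not, and departures as steps. The first step is a class-$k$ arrival with probability $\lambda_k/\Lambda$. In a nonempty state the total step rate is at least one. So the next step is a class-$k$ arrival with probability at most $\lambda_k$, and it takes mean time at most one. An unfinished cycle with $a$ arrivals has fewer than $a$ departures, which gives at most $4^a$ patterns of arrivals and departures. The mean cycle length is at least $1/\Lambda$. Hence $\pi(B)$ is at most the sum of $\prod_{i=1}^a4\lambda_{k_i}$ over all class sequences $(k_1,\dots,k_a)$ of total weight at least $W$. Each term is at most $(8K\eta)^W(2K)^{-a}$, and \eqref{eq:weight} follows.

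In particular, the empty state has probability at least $1/2$. Every state is left at rate at most $s+1$. The balance equations along the above sequence of $c+d$ arrivals thus give $b_0\ge\frac12(\eta/(s+1))^{c+d}$. With $h=w+c+d<2w$, we conclude that
\[
\tfrac12(s+1)^{-w}\eta^h\le\Lambda b\le\eta^w(8K\eta)^{c+d}+K\eta(8K\eta)^{2w}\le2(8K\eta)^h.
\]
Take $\eta=2^{-z}$. Then $|\log_2(\Lambda b)+zh|\le P$, where $P=1+2w\log_2(8K(s+1))$. If $z\ge5P$, an approximation of $b$ within a factor $2^{z/4}$ determines $h$, and hence $c$. The size $I$ is at most $z$ times a polynomial in $m$ and $d$. We can therefore choose an integer $z$, polynomial in $m$ and $d$, such that $z\ge5P$ and $I^{1-\kappa}\le z/4$.
\end{proof}

\begin{remark}
The reduction uses exponentially small arrival rates, written in binary. Theorem~\ref{the:tree} allows such rates as well, so the two theorems differ only in the structure of the routes.
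\end{remark}

\section{Conclusions}
\label{sec:conclusion}

For Poisson arrivals and equal exponential service rates, the exponential size of the state space does not prevent accurate evaluation of hierarchical overflow networks. The overall blocking probability can be estimated to any relative accuracy in randomized polynomial time, while the same problem is NP-hard for acyclic networks. In the two-layer system, relative accuracy is attainable for every class and for unequal service rates, at a cost polynomial in their ratio.

These are complexity results. The polynomials have high degree, and the algorithms have been neither optimized nor tested numerically. Unlike the bounds of~\cite{JL}, their guarantees hold with high probability rather than with certainty. We leave open whether there is a deterministic scheme, and whether Theorem~\ref{the:tree} extends to relative accuracy for every class, to unequal service rates, or to nonexponential service times.

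\begin{thebibliography}{99}

\bibitem{ACJR} M. Arenas, L.~A. Croquevielle, R. Jayaram, and C. Riveros. When is approximate counting for conjunctive queries tractable? In \emph{Proc. STOC}, 2021.

\bibitem{BGL} J. Blanchet, P. Glynn, and H. Lam. Rare event simulation for a slotted time $M/G/s$ model. \emph{Queueing Systems}, 63:33--57, 2009.

\bibitem{DS} N.~M. van Dijk and E. van der Sluis. Call packing bound for overflow loss systems. \emph{Performance Evaluation}, 66:1--20, 2009.

\bibitem{FG} W. Feng and H. Guo. An FPRAS for two terminal reliability in directed acyclic graphs. In \emph{Proc. ICALP}, 2024.

\bibitem{FKP} G.~J. Franx, G. Koole, and A. Pot. Approximating multi-skill blocking systems by hyperexponential decomposition. \emph{Performance Evaluation}, 63:799--824, 2006.

\bibitem{F} A.~A. Fredericks. Congestion in blocking systems: a simple approximation technique. \emph{Bell System Technical Journal}, 59:805--827, 1980.

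\bibitem{HR} A. Hordijk and A. Ridder. Stochastic inequalities for an overflow model. \emph{Journal of Applied Probability}, 24:696--708, 1987.

\bibitem{JL} M. Jonckheere and L. Leskel\"a. Stochastic bounds for two-layer loss systems. \emph{Stochastic Models}, 24:583--603, 2008. arXiv:0708.1927.

\bibitem{Karp} R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{KLM} R.~M. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. \emph{Journal of Algorithms}, 10:429--448, 1989.

\bibitem{LS} M. Langberg and L.~J. Schulman. Universal $\eps$-approximators for integrals. In \emph{Proc. SODA}, 2010.

\bibitem{L} F. Lindsten, A.~M. Johansen, C.~A. Naesseth, B. Kirkpatrick, T.~B. Sch\"on, J.~A.~D. Aston, and A. Bouchard-C\^ot\'e. Divide-and-conquer with sequential Monte Carlo. \emph{Journal of Computational and Graphical Statistics}, 26:445--458, 2017.

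\bibitem{LMK} G. Louth, M. Mitzenmacher, and F. Kelly. Computational complexity of loss networks. \emph{Theoretical Computer Science}, 125:45--59, 1994.

\bibitem{MC} K.~S. Meel and A. de Colnet. \#CFG and \#DNNF admit FPRAS. In \emph{Proc. SODA}, 2026. arXiv:2406.18224.

\bibitem{U} \emph{A simple unbiased estimator for \#CFG and \#DNNF}. Preprint, arXiv:2612.23540, 2026.

\bibitem{VG} E. Veach and L.~J. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. In \emph{Proc. SIGGRAPH}, 1995.

\bibitem{W} R.~I. Wilkinson. Theories for toll traffic engineering in the U.S.A. \emph{Bell System Technical Journal}, 35:421--514, 1956.

\bibitem{WC} E.~W.~M. Wong and Y.-C. Chan. A century-long challenge in teletraffic theory: blocking probability evaluation for overflow loss systems with mutual overflow. \emph{IEEE Access}, 11, 2023.

\end{thebibliography}

\end{document}
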